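# An Error Floor for Compound Gaussian Least Squares and Its Unrolled Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The compound Gaussian least squares algorithm (CG-LS) of Lyons, Raj, and Cheney and its unrolled network (CG-Net) both end with a Tikhonov solve followed by a Hadamard product. We ask how accurate such an estimate can be when its scale variable is chosen optimally. The answer limits what any depth, nonlinearity, or training can achieve. For a fixed coefficient vector in dimension $n\ge 2m$ and $m$ noiseless Gaussian measurements, the smallest error lies, with high probability, between constant multiples of the best $(2+\epsilon)m$-term and $(2-\epsilon)m$-term approximation errors. For evenly spread coefficients and $1\ll m\ll n$, the recoverable fraction of the energy has order $(m/n)^{1/4}$, and we find the constant. We also construct a signal set on which these methods need $(1/2-\epsilon)n$ measurements to approach zero error, even with a learned sensing matrix and orthonormal dictionary, whereas a standard network needs $O(\log n)$. Finally, one tridiagonal covariance matched to the sensing matrix removes the noiseless floor for all signals bounded away from the null space.

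**Index Terms**—Inverse problems, algorithm unrolling, compound Gaussian prior, least squares methods, lower bounds

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Hadamard product. |
| $D_z$ | Diagonal matrix with diagonal $z$. |
| $a_i$ | Column $i$ of $A$. |
| $c_S$ | The vector $c$ with its entries outside $S$ set to zero. |
| $c_{(j)}$ | The $j$th largest magnitude among the entries of $c$. |
| $\sigma_t(c)$ | $(\sum_{j>t}c_{(j)}^2)^{1/2}$, the best $\lfloor t\rfloor$-term approximation error. |

Unmarked norms are Euclidean. A Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries.

## I. Introduction

Algorithm unrolling [1] turns an iterative reconstruction method into a trainable network. The structure inherited from the iteration helps when training data are scarce, but it may also exclude good estimates that a standard network could learn. This paper measures that restriction for the compound Gaussian (CG) methods of Lyons, Raj, and Cheney [2].

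Let a signal $x=\Phi c\in\mathbb R^n$ have coefficients $c$ in a dictionary $\Phi$, and let $\Psi\in\mathbb R^{m\times n}$ be a sensing matrix. With $A=\Psi\Phi$ and noise $\nu$, the measurements are

$$y=Ac+\nu. \tag{1}$$

In [2], CG-Net performs very well on small training sets but can be overtaken on larger ones. Two possible causes are suggested there: the imposed solution structure, and an insufficient number of unrolled iterations. Learning the nonlinearity of the prior is proposed as a further improvement. We show that the structure alone produces an error floor, which neither added depth nor a learned nonlinearity can lower.

### A. Contributions

In this paper, we:

1. Prove that the error of CG-LS and CG-Net is, with high probability, at least a constant multiple of $\sigma_{(2+\epsilon)m}(c)$. This holds for every $A$ if $c$ has independent random signs, and for every $c$ if $A$ has independent symmetric columns (Theorem 2).
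2. Show that the factor 2 is sharp. For Gaussian $A$ and $n\ge2m$, some scale variable attains noiseless error $O(\sigma_{(2-\epsilon)m}(c))$ with high probability (Theorem 3). For evenly spread $c$ and $1\ll m\ll n$, we find the exact asymptotics (Theorem 4).
3. Construct a signal set whose measurement threshold for estimates of this form is $n/2$, up to $\epsilon n$, over all sensing matrices and orthonormal dictionaries. A standard network recovers the set stably from $O(\log n)$ measurements (Theorem 5).
4. Construct, for any $A$ without zero columns, one tridiagonal covariance with which the output layer reaches every signal bounded away from the null space (Theorem 6). For $A$ with independent symmetric columns, a tridiagonal covariance fixed in advance still leaves a floor (Proposition 7).

The lower bounds apply directly to the algorithms. The attainability results choose the scale variable with knowledge of $c$. They describe what the output layer can express, and do not assert that an iteration or a training procedure finds that choice.

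### B. Compound Gaussian Estimates

A CG prior writes $c=z\odot u$, with a nonnegative scale variable $z$ and an independent centered Gaussian vector $u$. CG-LS alternates between the two blocks of

$$\|y-A(z\odot u)\|^2+\lambda\|u\|^2+\mu\|f(z)\|^2,$$

where $f$ is a componentwise nonlinearity. CG-Net unrolls this iteration and learns its parameters. Each method finishes by minimizing exactly over $u$ and returning $z\odot u$. The output is therefore

$$\hat c=D_zPD_zA^T\left(AD_zPD_zA^T+\lambda I\right)^{-1}y \tag{2}$$

with $P=I$. Later versions [3], [4] allow a learned positive definite covariance $P$, which may be diagonal, tridiagonal, or full. Iteratively reweighted least squares [5] and sparse Bayesian learning [6] also return (2) with $P=I$, or its limit as $\lambda\to0$.

### C. Weighted Least Squares and Lower Bounds

The theory of CG methods includes convergence results [2], [3], generalization bounds [4], and a framework of generalized sparsity [7]. To our knowledge, it contains no lower bound on the error of the best estimate of the form (2).

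For weighted ridge regression, Wu and Xu [8] compute the asymptotic risk and optimize it over weights that do not depend on the realized data. Zhang, Wainwright, and Jordan [9] bound the prediction error of separable penalties from below on a specially constructed design. Limits of convex penalties are studied in [10], and the filters reachable by an unrolled graph denoiser in [11]. Here the weights may depend arbitrarily on $A$, $y$, and $c$. The benchmark $\sigma_k$ is standard in upper bounds for compressive sensing, where $k$ has order $m/\log(n/m)$ [12].

Two classical ideas underlie our work. First, diagonally weighted least squares solutions are governed by sign patterns [13], [14], and Lemma 1 is a version of that fact. Second, a homogeneous linear classifier in $\mathbb R^m$ fits about $2m$ random labels [15], [16]. Errors beyond this capacity were studied in [17], and the same count gives recovery thresholds under positivity and box constraints [18]. Together, these ideas locate the threshold for exact representation. Our additions are the two-sided error bounds for arbitrary coefficients, the exact asymptotics, and the two constructions.

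## II. The Error Floor

Let $\mathcal R_P(A,y)$ be the closure of the set of vectors (2) over all $z\in[0,\infty)^n$ and $\lambda>0$. Write $\mathcal R=\mathcal R_I$, and define the oracle error

$$\mathcal E=\min_{\hat c\in\mathcal R(A,y)}\|\hat c-c\|.$$

Every run of CG-LS and every CG-Net has error at least $\mathcal E$. A diagonal $P$ can be absorbed into $z$, so it gives the same range.

### A. Range of the Output Layer

Define the cone

$$\mathcal K(A)=\{\hat c:\text{ some } w\in\mathbb R^m \text{ has } \hat c_i\,a_i^Tw>0\text{ for all } i \text{ with }\hat c_i\ne0\}.$$

**Lemma 1.** *For all $A$ and $y$:*

*(a) $\mathcal R(A,y)\subseteq\mathcal K(A)$.*

*(b) If $\hat c=D_zPD_zA^Tw$ for some $z\ge0$ and $w$, and $A\hat c=y$, then $\hat c\in\mathcal R_P(A,y)$.*

*(c) If $\hat c\in\mathcal K(A)$ and $A\hat c=y$, then $\hat c\in\mathcal R(A,y)$.*

*Proof.* For $P=I$, (2) is equivalent to the existence of $w$ with

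$$\hat c_i=z_i^2\,a_i^Tw\ \text{ for all } i,\qquad A\hat c+\lambda w=y. \tag{3}$$

Thus every output lies in $\mathcal K(A)$. This cone is closed, because all vectors near $\hat c$ share its signs on its support. This proves (a).

For (b), put $B=AD_zP^{1/2}$. The vector $B^Tw$ solves $Bu=y$ and lies in the row space of $B$, so it equals $B^+y$. As $\lambda\to0$, (2) tends to $D_zP^{1/2}B^+y=\hat c$.

For (c), apply (b) with $z_i^2=\hat c_i/(a_i^Tw)$ on the support of $\hat c$ and $z_i=0$ elsewhere. ∎

### B. Lower Bound

**Theorem 2.** *For each $\epsilon>0$ there is $\gamma=\gamma(\epsilon)>0$ with the following property. Suppose that either*

*(i) $A$ is fixed and the law of $c$ is invariant under coordinate sign changes, or*

*(ii) $c$ is fixed and the columns of $A$ are independent and symmetrically distributed.*

*Then, with probability at least $1-e^{-\gamma m}/\gamma$,*

$$\|\hat c-c\|^2\ge\gamma\,\sigma_{(2+\epsilon)m}(c)^2\quad\text{for all }\hat c\in\mathcal K(A). \tag{4}$$

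*On this event, $\mathcal E^2$ obeys the same bound for every $y$.*

Appendix B contains the proof. Case (i) covers any Radon matrix and dictionary when $c$ follows a CG prior with diagonal covariance. Case (ii) covers any fixed image when $\Psi$ is Gaussian and $\Phi$ is orthogonal.

### C. Sharpness

The converse requires more than fitting the signs of the largest coefficients. The estimate must also absorb the measurements of the discarded tail without reversing those signs.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $A$ be Gaussian, $n\ge2m$, $0<\epsilon\le1/4$, and $c$ fixed. With probability at least $1-Ce^{-\epsilon^2m/C}$, every $\nu\in\mathbb R^m$ satisfies*

$$\mathcal E\le C\left(\sigma_{(2-\epsilon)m}(c)+\|\nu\|/\sqrt m\right).$$

The proof appears in Appendix C. Under these assumptions and without noise, Theorems 2 and 3 give, with high probability,

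$$\sqrt{\gamma(\epsilon)}\;\sigma_{(2+\epsilon)m}(c)\ \le\ \mathcal E\ \le\ C\,\sigma_{(2-\epsilon)m}(c). \tag{5}$$

Applying (5) to sparse vectors shows that the number 2 cannot be improved on either side.

For an example, let $\Phi$ be the orthonormal discrete cosine basis, and let $x$ be the indicator of the first $t$ samples, where $n/4\le t\le3n/4$. The coefficient at frequency $1\le j<n$ is

$$\frac{\sin(\pi jt/n)}{\sqrt{2n}\,\sin(\pi j/(2n))}.$$

Of any two consecutive numerators, one has magnitude at least $\sin(\pi/8)$. Hence $\sigma_k(c)^2\asymp n/k$ for $1\le k\le n/8$. For $n\ge24m$, (5) shows that the best relative error has order $m^{-1/2}$. Yet one noiseless Gaussian measurement almost surely determines $t$.

For evenly spread coefficients, we can compute the oracle error to first order.

**Theorem 4.** *Fix $K\ge1$. Let $A$ be Gaussian, $\nu=0$, $m\to\infty$, and $m/n\to0$. Let $c\neq0$ be deterministic with $\|c\|_\infty\le K\|c\|/\sqrt n$. Then, in probability,*

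$$1-\frac{\mathcal E^2}{\|c\|^2}=(1+o(1))\left(\frac{32}{9\pi}\cdot\frac{m\,\|c\|_3^6}{\|c\|^6}\right)^{1/4}. \tag{6}$$

We prove this in Appendix D. For coefficients of equal magnitude, the leading term is $(32m/(9\pi n))^{1/4}$. A constant scale variable confines the estimate to the row space of $A$, which holds a fraction of about $m/n$ of the energy. Adapting $z$ can therefore help greatly, although the relative error still tends to one.

### D. Learned Sensing Matrices and Dictionaries

One might hope to avoid (4) by fitting $\Psi$ and $\Phi$ to the signal class. In general this is impossible.

**Theorem 5.** *For each $0<\epsilon<1/4$ there is $\delta>0$ such that, for all large $n$, some set $\mathcal X$ of $n^3$ unit vectors in $\mathbb R^n$ has the following properties.*

*(a) For every $\Psi$ with at most $(1/2-\epsilon)n$ rows and every orthogonal $\Phi$, at least a fraction $1-\epsilon$ of the signals in $\mathcal X$ have $\mathcal E\ge\delta$.*

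*(b) For $\Phi=I$ and some $\Psi$ with $\lceil(1/2+\epsilon)n\rceil$ rows, the signals in $\mathcal X$ have distinct noiseless measurements and all have $\mathcal E=0$.*

*(c) For some $\Psi$ with $O(\log n)$ rows and $\|\Psi x\|^2\le1.05$ on $\mathcal X$, a ReLU network with one hidden layer of width $2n^3$ maps $\Psi x+\nu$ to $x$ whenever $x\in\mathcal X$ and $\|\nu\|\le1/5$.*

The proof, in Appendix E, uses the counting method developed for point configurations [19] and half-space embeddings [20]. Part (c) shows that the floor comes from the architecture and not from missing information.

## III. Tridiagonal Covariances

An off-diagonal entry of $P$ lets a coefficient take its sign from a neighbor. One suitably chosen off-diagonal band is enough to remove the floor.

**Theorem 6.** *Let $A$ have no zero column, and let $M\ge1$. There is a positive definite tridiagonal matrix $P$, depending only on $A$ and $M$ and with condition number at most $724n^4M^2$, such that $c\in\mathcal R_P(A,Ac)$ whenever*

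$$\sum_{i=1}^n\|a_i\|\,|c_i|\le M\|Ac\|. \tag{7}$$

Appendix F gives the construction, in which $z$ is found by a scalar root search. Any finite set of signals outside the null space satisfies (7) for some $M$. For Gaussian $A$, each fixed $c$ satisfies (7) with $M=4\sqrt n$, except with probability exponentially small in $m$, since the left side is at most $\|A\|_F\|c\|$.

The tridiagonal covariances in [4] have the form $LL^T+\epsilon_0I$, with $L$ lower bidiagonal. By Cholesky factorization, a large multiple of our $P$ has this form, and the multiple can be absorbed into $z$.

The dependence of $P$ on $A$ is essential.

**Proposition 7.** *Fix $c$ and a positive definite tridiagonal $P$. Let the columns of $A$ be independent and symmetrically distributed. With probability at least $1-e^{-m}$, every $y$ and every $\hat c\in\mathcal R_P(A,y)$ satisfy*

$$\|\hat c-c\|^2\ge\sigma_{3600m}(c)^2/48.$$

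The proof is in Appendix G. In particular, a tridiagonal covariance taken from the prior, without reference to $A$, retains a floor in this setting.

## IV. Conclusion and Future Work

Under noiseless Gaussian sensing with $n\ge2m$, the output layer shared by CG-LS and CG-Net is as accurate as best $2m$-term approximation, in the sense of (5). No change to the preceding layers can pass the lower bound. A tridiagonal covariance matched to the sensing matrix removes the restriction for signals satisfying (7).

We have not optimized the constants in (5), and we do not claim that they explain the particular performance gaps measured in [2]. Sharper constants would allow that comparison. A bound for fixed images under a fixed Radon matrix is also open, since Theorem 2 needs randomness in the signs or the columns. Finally, it would be useful to know whether training finds covariances resembling those of Theorem 6.

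## V. Appendix

### A. Cited Results

**(T1)** [15], [16]. Given $b_1,\dots,b_N\in\mathbb R^m$, at most $2\sum_{l<m}\binom{N-1}{l}\le\sum_{l\le m}\binom Nl$ vectors $s\in\{\pm1\}^N$ admit a $w$ with $s_ib_i^Tw>0$ for all $i$. For independent Gaussian $b_i$, a given $s$ admits such a $w$ with probability $\mathbb P(\mathrm{Bin}(N-1,1/2)\le m-1)$.

**(T2)** [21]. Let $G$ be an $m\times k$ Gaussian matrix. A fixed $v$ has $\|Gv\|\le2\sqrt m\|v\|$ except with probability $e^{-m/2}$. If $k\le m$, the least singular value of $G$ is at least $\sqrt m-\sqrt k-\tau$ except with probability $e^{-\tau^2/2}$.

**(T3)** [21], [22]. Let $T$ be a compact convex subset of the unit ball of $\mathbb R^k$, and put $\omega(T)=\mathbb E\max_{t\in T}g^Tt$ for Gaussian $g$. Gordon's inequality gives

$$\mathbb E\min_{\|w\|=1}\max_{t\in T}w^TGt\ge\omega(T)-\sqrt m.$$

The min-max is 1-Lipschitz in $G$. By Gaussian concentration and separation, $GT$ therefore contains the centered ball of radius $\omega(T)-\sqrt m-\tau$, if this is positive, except with probability $e^{-\tau^2/2}$.

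**(T4)** [23, Sec. 8.3]. For $N$ independent identically distributed points in $\mathbb R^m$, consider the deviation of the number of points in a half-space from its mean. The expected supremum of its absolute value over all half-spaces is $O(\sqrt{mN})$. The same follows for slabs.

**(T5)** [24], [25]. If $N\ge\ell$, then $N$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8edN/\ell)^\ell$ sign patterns in $\{-,0,+\}^N$.

**(T6)** [26, Ch. 3]. For a matrix of full row rank, the signs of its maximal minors determine the set of sign vectors of its row space.

### B. Theorem 2 Details

Let $S_j$ index the $j$ largest entries of $c$ in magnitude, with ties broken by index. Let $\|c\|_0$ count the nonzero entries.

**Lemma 8.** *Let $t>0$ and $\mathcal M=\{i:c_i\hat c_i\le0\}$. If $|\mathcal M\cap S_j|\ge\gamma j$ for all integers $j$ with $t\le j\le\|c\|_0$, then $\|\hat c-c\|^2\ge\gamma\sigma_t(c)^2$.*

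*Proof.* Put $\Delta_j=c_{(j)}^2-c_{(j+1)}^2\ge0$, with $c_{(n+1)}=0$. Since $\Delta_j=0$ for $j>\|c\|_0$,

$$\|\hat c-c\|^2\ge\sum_{i\in\mathcal M}c_i^2=\sum_j|\mathcal M\cap S_j|\,\Delta_j\ge\gamma\sum_{j\ge t}j\Delta_j\ge\gamma\sum_{j\ge t}c_{(j)}^2.\qquad∎$$

*Proof of Theorem 2.* In either case, we may condition so that the magnitudes $|c_i|$ are fixed and, on the support of $c$,

$$\operatorname{sign}(c_i)\,a_i=\xi_ib_i,$$

with fixed vectors $b_i$ and independent uniform signs $\xi_i$. Let $h$ denote binary entropy in bits, and define $\gamma\in(0,1/2)$ by

$$h(\gamma)+3\gamma=1-h\big(1/(2+\epsilon)\big).$$

For $(2+\epsilon)m\le j\le\|c\|_0$, let $E_j$ be the event that some $w$ has $\xi_ib_i^Tw>0$ for all but at most $d=\lfloor\gamma j\rfloor$ indices in $S_j$. Choosing $d$ indices to discard and applying (T1) to the rest gives

$$\mathbb P(E_j)\le\binom jd2^{d-j}\sum_{l\le m}\binom jl\le2^{j[h(\gamma)+\gamma-1+h(1/(2+\epsilon))]}\le e^{-\gamma j}.$$

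These probabilities sum to at most $e^{-\gamma m}/\gamma$.

Suppose that no $E_j$ occurs, and take $\hat c\in\mathcal K(A)$ with witness $w$. For $i\notin\mathcal M$, the numbers $c_i$, $\hat c_i$, and $a_i^Tw$ have the same nonzero sign. Hence $|\mathcal M\cap S_j|>\gamma j$ for each $j$ above, and Lemma 8 gives (4). Lemma 1(a) gives the bound on $\mathcal E$. ∎

### C. Theorem 3 Details

*Proof of Theorem 3.* Permuting and negating columns preserves the problem, so assume $c_1\ge\dots\ge c_n\ge0$. By enlarging $C$, we may assume that $m$ exceeds an absolute constant. Put

$$k=\lfloor(2-\epsilon)m\rfloor,\quad r=\lfloor m/2\rfloor,\quad S=\{1,\dots,k\},\quad H=\{1,\dots,r\}.$$

First, by (T1) and Hoeffding's inequality, except with probability $e^{-\epsilon^2m/4}$ there is $w$ with

$$a_i^Tw>0\quad\text{for all } i\in S. \tag{8}$$

Second, let $A_H$ consist of the columns indexed by $H$. By (T2), except with probability exponentially small in $m$,

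$$\|Ac_{S^c}\|\le2\sqrt m\,\sigma_k(c),\quad\|Ac_{H^c}\|\le2\sqrt m\,\sigma_r(c),\quad s_{\min}(A_H)\ge\sqrt m/4. \tag{9}$$

Third, we find corrections that are small on $H$ and nonnegative on $S\setminus H$. Let

$$T=\{t\in\mathbb R^S:\ \|t\|\le1,\ \|t\|_\infty\le4/\sqrt m,\ t_i\ge0\text{ for } i\in S\setminus H\}.$$

For Gaussian $g\in\mathbb R^S$, set $\psi_i=g_i\mathbf 1\{|g_i|\le4\}$ on $H$ and $\psi_i=g_i\mathbf 1\{0\le g_i\le4\}$ on $S\setminus H$. Then $\psi/\max\{\|\psi\|,\sqrt m\}\in T$ and $g^T\psi=\|\psi\|^2$. Since $\epsilon\le1/4$,

$$\mathbb E\|\psi\|^2\ge0.998\,(r+k)/2\ge1.12m-1,\qquad\operatorname{Var}\|\psi\|^2\le6m.$$

By Chebyshev's inequality, $\|\psi\|\ge1.05\sqrt m$ with probability $1-O(1/m)$. Thus $\omega(T)\ge1.04\sqrt m$ for large $m$.

By (T3), except with probability $e^{-m/5000}$, the set $A_ST$ contains the centered ball of radius $\sqrt m/50$. Every $e\in\mathbb R^m$ is then equal to $Ad$ for some $d$ supported on $S$ with

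$$\|d\|\le50\|e\|/\sqrt m,\qquad\|d\|_\infty\le200\|e\|/m,\qquad d_i\ge0\text{ on } S\setminus H. \tag{10}$$

Assume (8)–(10), fix any $\nu$, and put $\rho=\sigma_k(c)+\|\nu\|/\sqrt m$.

*Case 1: $c_r\ge400\rho/\sqrt m$.* Apply (10) to $e=Ac_{S^c}+\nu$, whose norm is at most $2\sqrt m\rho$. Then $\hat c=c_S+d$ is nonnegative, is supported on $S$, and satisfies $A\hat c=y$. By (8) and Lemma 1(c), it belongs to $\mathcal R(A,y)$. Its error is at most $101\rho$.

*Case 2: $c_r<400\rho/\sqrt m$.* Here $\sigma_r(c)^2\le\sigma_k(c)^2+2mc_r^2$, so $\sigma_r(c)\le566\rho$. Take $z$ to be the indicator of $H$ and let $\lambda\to0$ in (2). The limit is $A_H^+y$, extended by zeros. By (9), its error is at most $9\sigma_r(c)+4\rho\le5100\rho$. ∎

### D. Theorem 4 Details

*Proof of Theorem 4.* Rescale and negate columns so that $\|c\|^2=n$ and $0\le c_i\le K$. Put $\phi=(2\pi)^{-1/2}$ and $Q=\sum_ic_i^3\in[n,Kn]$. Define $\theta>0$ and $\Gamma$ by

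$$\frac{\phi Q\theta^2}{6}=\sqrt{mn},\qquad\Gamma=\frac23\phi Q\theta=\frac{4\sqrt{mn}}\theta.$$

Then $\theta\asymp(m/n)^{1/4}\to0$, $\Gamma\asymp\theta n\to\infty$, and $\Gamma^4=32mnQ^2/(9\pi)$. We must show that the maximum of

$$\mathcal G(\hat c)=\|c\|^2-\|\hat c-c\|^2=2c^T\hat c-\|\hat c\|^2$$

over $\mathcal R(A,y)$ is $(1+o(1))\Gamma$. Asymptotic statements about random quantities are in probability, and constants may depend on $K$. In particular, $\|y\|=(1+o(1))\sqrt{mn}$.

Define $b_i(t)=(c_i-t/\theta)_+\mathbf 1\{t>0\}$. On $[0,K\theta]$ the standard normal density is $(1+o(1))\phi$. For a Gaussian vector $g$, integration therefore gives

$$\sum_i\mathbb E\,b_i(g_i)^2\sim\frac\Gamma2,\qquad\sum_i\mathbb E\,c_ib_i(g_i)\sim\frac{3\Gamma}4,\qquad\sum_i\mathbb E\,g_ib_i(g_i)\sim\sqrt{mn}. \tag{11}$$

*Upper bound on $\mathcal G$.* By continuity, it suffices to consider $\hat c$ as in (3). Since $y\ne0$, also $w\ne0$. Put $v=A^Tw/\|w\|$. Then (3) gives $v^T\hat c\le\|y\|$, and each $\hat c_i$ is a nonnegative multiple of $v_i$. It follows that

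$$2c_i\hat c_i-\hat c_i^2-2\hat c_iv_i/\theta\le b_i(v_i)^2.$$

Indeed, the left side is nonpositive if $v_i\le0$, and otherwise the right side is its maximum over $\hat c_i\ge0$. Summing,

$$\mathcal G(\hat c)\le\frac{2\|y\|}\theta+\sup_{\|w\|=1}\sum_ib_i(a_i^Tw)^2. \tag{12}$$

To bound the supremum, write

$$b_i(t)^2=2\iint_{0<s<r<K}\mathbf 1\{c_i>r\}\,\mathbf 1\{0<t<\theta s\}\,ds\,dr.$$

For each $(s,r)$, apply (T4) to the columns with $c_i>r$. This shows that the sum in (12) differs from its mean, uniformly in $w$, by a quantity of expectation $O(\sqrt{mn})=o(\Gamma)$. By (11), each of the two terms in (12) is $(1+o(1))\Gamma/2$.

*Lower bound on $\mathcal G$.* Put $\Pi=I-cc^T/n$. We may write $A=yc^T/n+G\Pi$, where $G$ is Gaussian and independent of $y$. Let $w=y/\|y\|$, and let the columns of $W$ be an orthonormal basis of $w^\perp$ chosen from $y$ alone. Then $g=G^Tw$ and $G'=W^TG$ are Gaussian, and $y,g,G'$ are independent. Moreover,

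$$v:=A^Tw=g+\beta c,\qquad\beta=(\|y\|-c^Tg)/n.$$

Since $m\to\infty$, we have $\beta=(1+o(1))\sqrt{m/n}$. Thus $\beta>0$ and $\beta=O(\theta^2)$ with probability tending to one. The equation $A\hat c=y$ is equivalent to

$$v^T\hat c=\|y\|,\qquad G'\Pi\hat c=0. \tag{13}$$

Let $b$ have entries $b_i(g_i)$. Each of $\|b\|^2$, $c^Tb$, and $g^Tb/\theta$ is a sum of independent terms in $[0,K^2]$ whose mean tends to infinity. Chebyshev's inequality and (11) give

$$\|b\|^2\sim\Gamma/2,\qquad c^Tb\sim3\Gamma/4,\qquad v^Tb\sim\sqrt{mn}. \tag{14}$$

The last relation uses $\beta c^Tb=O(\theta^3n)$ and $\sqrt{mn}\asymp\theta^2n$.

We now correct $b$ to satisfy (13). Let $J=\{i:0<g_i<\theta\}$, so that $|J|\sim\phi\theta n$ and $m/|J|\to0$. Condition on $y$ and $g$, and put

$$T=\{\Pi d:\ d\ge0,\ \operatorname{supp}d\subseteq J,\ \|d\|\le1\}.$$

For a fresh Gaussian vector $\tilde g$,

$$\omega(T)\ge\mathbb E\|(\tilde g_J)_+\|-\mathbb E|c^T\tilde g|/\sqrt n\ge\phi\sqrt{|J|}-1.$$

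By (T3) and (T2), with probability tending to one, $G'T$ contains the centered ball of radius $\sqrt{|J|}/4$ and $\|G'\Pi b\|\le2\sqrt m\|b\|$. Hence some $d\ge0$ supported on $J$ satisfies

$$G'\Pi(b+d)=0,\qquad\|d\|\le8\sqrt{m/|J|}\,\|b\|=o(\sqrt\Gamma).$$

Consequently $\|d\|_1\le\sqrt{|J|}\,\|d\|=o(\Gamma)$. This gives $c^Td=o(\Gamma)$ and $0\le v^Td\le(\theta+K\beta)\|d\|_1=o(\sqrt{mn})$.

Set $\hat c=\tau(b+d)$, where $\tau=\|y\|/\big(v^T(b+d)\big)\to1$. This vector satisfies (13). It is nonnegative, and $v_i\ge g_i>0$ on its support. Lemma 1(c) places it in $\mathcal R(A,y)$, and (14) gives $\mathcal G(\hat c)=(1+o(1))\Gamma$. ∎

### E. Theorem 5 Details

*Proof of Theorem 5.* Draw the $n^3$ signals independently and uniformly from the unit sphere. We show that each property holds with probability tending to one.

*Part (a).* Put $m_0=\lfloor(1/2-\epsilon)n\rfloor$. Enlarging the row space of $A$ enlarges $\mathcal K(A)$, so it suffices to treat the cones of $m_0\times n$ matrices of full row rank. Such a matrix has at most $2^n$ maximal minors, each of degree $m_0$ in $m_0n$ variables. By (T5) and (T6), for large $n$ the number of distinct cones is at most

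$$(8e\,2^n/n)^{m_0n}\le2^{n^3}.$$

Fix one cone $\mathcal K$, and write a uniform unit vector as $c=g/\|g\|$. Except with probability exponentially small in $n$, we have $\|g\|\le2\sqrt n$, and at most $\epsilon n/2$ entries satisfy $|g_i|\le\epsilon/4$. In that case,

$$\sigma_{(1-\epsilon)n}(c)^2\ge\epsilon^3/128.$$

Define $\delta$ by $4\delta^2=\gamma(\epsilon)\epsilon^3/128$. Since $(2+\epsilon)m_0\le(1-\epsilon)n$, Theorem 2(i) gives $\eta=\eta(\epsilon)>0$ such that, for large $n$,

$$\mathbb P\big(\operatorname{dist}(c,\mathcal K)<2\delta\big)\le e^{-\eta n}.$$

Choose a $\delta$-net of the orthogonal group in operator norm, with at most $(3/\delta)^{n^2}$ elements. Consider the event that, for some cone $\mathcal K$ and net element $\Phi_0$, more than $\epsilon n^3$ signals satisfy $\operatorname{dist}(\Phi_0^Tx,\mathcal K)<2\delta$. A union bound over cones, net elements, and subsets of signals bounds its probability by

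$$2^{n^3}(3/\delta)^{n^2}\,2^{n^3}e^{-\eta\epsilon n^4}\longrightarrow0.$$

Replacing an orthogonal $\Phi$ by its nearest net element moves $\Phi^Tx$ by at most $\delta$. Lemma 1(a) now gives (a).

*Part (b).* Draw $\Psi$ Gaussian and independent of $\mathcal X$. By (T1) and Hoeffding's inequality, each $x$ lies outside $\mathcal K(\Psi)$ with probability at most $e^{-2\epsilon^2n}$. A union bound and Lemma 1(c) give $\mathcal E=0$ for all signals. Their measurements are distinct almost surely.

*Part (c).* With probability tending to one, distinct signals satisfy $|x^Tx'|\le1/20$. The Johnson–Lindenstrauss lemma [23, Sec. 5.3] supplies $\Psi$ with $O(\log n)$ rows that preserves all their inner products, including squared norms, to within $1/20$.

For $y=\Psi x+\nu$ and $\|\nu\|\le1/5$, it follows that $(\Psi x)^Ty>2/3$, while $(\Psi x')^Ty<1/3$ for $x'\ne x$. The network

$$y\mapsto\sum_{x'\in\mathcal X}x'\left[\operatorname{ReLU}\big(3(\Psi x')^Ty-1\big)-\operatorname{ReLU}\big(3(\Psi x')^Ty-2\big)\right]$$

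therefore returns $x$. ∎

### F. Theorem 6 Details

For $\eta>0$, let $L_\eta$ be the positive definite tridiagonal matrix with

$$\zeta^TL_\eta\zeta=\sum_{i<n}(\zeta_i-\zeta_{i+1})^2+\eta\zeta_n^2.$$

**Lemma 9.** *Let $p\in\mathbb R^n$ have $q=\sum_ip_i>0$, and put $B=\|p\|_1$. If $\eta\le q^2/(20nB^2)$, then $\zeta\odot L_\eta\zeta=p$ has a solution with positive entries.*

*Proof.* For $t\ge t_0=\sqrt{8nB^2/q}$, set $\zeta_1=t$ and define recursively

$$J_i=\sum_{l\le i}p_l/\zeta_l\quad(i\le n),\qquad\zeta_{i+1}=\zeta_i-J_i\quad(i<n).$$

We claim that $|\zeta_i-t|\le2nB/t\le t/4$ for all $i$. The second inequality follows from $B\ge q$. If the claim holds through index $i$, then $|J_l|\le2B/t$ for $l\le i$, which proves it at index $i+1$. Thus every $\zeta_i$ is positive and continuous in $t$.

With $J_0=0$, we have $(L_\eta\zeta)_i=J_i-J_{i-1}=p_i/\zeta_i$ for $i<n$. The remaining equation is $J_n=\eta\zeta_n$. The claim gives

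$$\left|J_n-\frac qt\right|\le\sum_i\frac{|p_i|\,|\zeta_i-t|}{\zeta_it}\le\frac{4nB^2}{t^3}\le\frac q{2t}.$$

At $t=t_0$, the assumption on $\eta$ yields

$$\eta\zeta_n\le\tfrac54\eta t_0\le q/(2t_0)\le J_n.$$

As $t\to\infty$, we have $J_n\to0$ and $\eta\zeta_n\to\infty$. The intermediate value theorem gives the required $t$. ∎

*Proof of Theorem 6.* Put $\bar a_i=a_i/\|a_i\|$. Following Bang [27], choose $s\in\{\pm1\}^n$ to maximize the norm of $w_0=\sum_is_i\bar a_i$. Reversing one sign cannot increase this norm, so

$$s_i\bar a_i^Tw_0\ge1\ \text{ for all } i,\qquad\|w_0\|\le n.$$

Define

$$\eta=\frac1{180n^3M^2},\qquad P=D_sL_\eta D_s.$$

The largest eigenvalue of $L_\eta$ is at most 4. Writing $\zeta_i$ as $\zeta_n$ plus successive differences and applying Cauchy–Schwarz gives $\zeta_i^2\le(n+1/\eta)\,\zeta^TL_\eta\zeta$. The condition number of $P$ is therefore at most $4n(n+1/\eta)\le724n^4M^2$.

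Let $c$ satisfy (7). The case $c=0$ is immediate, and otherwise $y=Ac\ne0$. Since $\mathcal R_P(A,-y)=-\mathcal R_P(A,y)$, we may assume $w_0^Ty\ge0$. Put

$$w=w_0+\frac y{2\|y\|},\qquad v=A^Tw,\qquad p=c\odot v.$$

Then $s_iv_i\ge\|a_i\|/2>0$ for every $i$. Also,

$$q=\sum_ip_i=w^Ty\ge\|y\|/2,\qquad\|p\|_1\le(n+\tfrac12)M\|y\|\le3nMq.$$

Lemma 9 provides $\zeta>0$ with $\zeta\odot L_\eta\zeta=p$. Set $z_i=\zeta_i/|v_i|$, so that $D_sD_zv=\zeta$. Then

$$(D_zPD_zv)_i=\frac{\zeta_i(L_\eta\zeta)_i}{v_i}=\frac{p_i}{v_i}=c_i.$$

Lemma 1(b) completes the proof. ∎

### G. Proposition 7 Details

*Proof of Proposition 7.* Write $a_l=\xi_lb_l$ with independent uniform signs $\xi_l$, and condition on the $b_l$. Every vector (2) has the form

$$\hat c_i=z_i\sum_{|l-i|\le1}P_{il}\,z_l\,\xi_l\,b_l^Tw. \tag{15}$$

Fix $j$ with $3600m\le j\le\|c\|_0$. Select $N=\lceil j/3\rceil$ indices of $S_j$ in one residue class modulo 3. Their neighborhoods $\{l:|l-i|\le1\}$ are disjoint, and their union $U$ has at most $3N$ elements.

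The closed cells of the hyperplanes $b_l^\perp$, for $l\in U$ with $b_l\ne0$, cover $\mathbb R^m$. By (T1), there is thus a fixed family of at most $(3eN/m)^m$ vectors $s\in\{\pm1\}^U$ such that every $w$ satisfies $s_lb_l^Tw\ge0$ on $U$ for some member $s$.

For a given $s$, call a selected index $i$ blocked if $c_iP_{il}\xi_ls_l\le0$ throughout its neighborhood. By (15) and $z\ge0$, a blocked index has $c_i\hat c_i\le0$ for every $w$ associated with $s$.

The selected indices are blocked independently, each with probability at least $1/8$. By Chernoff's inequality, fewer than $N/16$ are blocked with probability at most $e^{-N/64}$. Since $N\ge1200m$, the probability that this happens for some $s$ is at most

$$(3eN/m)^me^{-N/64}\le e^{-N/128}\le e^{-j/384}.$$

The sum over $j\ge3600m$ is less than $e^{-m}$. Outside these events, Lemma 8 applies with $\gamma=1/48$ and $t=3600m$ to every vector (2). The resulting inequality extends to the closure by continuity. ∎

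## References

[1] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *Proc. ICML*, 2010.

[2] C. Lyons, R. G. Raj, and M. Cheney, "A compound Gaussian least squares algorithm and unrolled network for linear inverse problems," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2305.11120.

[3] C. Lyons, R. G. Raj, and M. Cheney, "Deep regularized compound Gaussian network for solving linear inverse problems," *IEEE Trans. Comput. Imaging*, vol. 10, 2024.

[4] C. Lyons, R. G. Raj, and M. Cheney, "On generalization bounds for deep compound Gaussian neural networks," arXiv:2402.13106, 2024.

[5] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, 2010.

[6] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

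[7] R. G. Raj, R. O'Dowd, O. T. Huber, and H. N. Mhaskar, "Aspects of a generalized theory of sparsity based inference in linear inverse problems," arXiv:2503.00178, 2025.

[8] D. Wu and J. Xu, "On the optimal weighted $\ell_2$ regularization in overparameterized linear regression," arXiv:2006.05800, 2020.

[9] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," arXiv:1503.03188, 2015.

[10] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[11] S. A. Hosseini, "Unrolling a graph-Laplacian denoiser realizes only compositions of polynomial graph filters," arXiv:2608.09923, 2026.

[12] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

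[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[14] M. Hanke and M. Neumann, "The geometry of the set of scaled projections," *Linear Algebra Appl.*, vol. 190, 1993.

[15] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[16] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[17] E. Gardner and B. Derrida, "Optimal storage properties of neural network models," *J. Phys. A*, vol. 21, 1988.

[18] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[19] J. E. Goodman and R. Pollack, "Upper bounds for configurations and polytopes in $\mathbb R^d$," *Discrete Comput. Geom.*, vol. 1, 1986.

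[20] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, 2002.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[25] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[26] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

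[27] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.
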